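# Binary Codes That Rank by Kernel Value: The Optimal Number of Projections per Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

In the binary code of Raginsky and Lazebnik, the expected normalized Hamming distance lies between a linear and a square-root function of $1-K$, where $K$ is the kernel value. We determine the cost of closing this gap, measured by the number of linear projections on which each bit depends. Our bounds are worst-case over normalized shift-invariant kernels that are nonincreasing along rays. To make the two envelopes agree up to a factor $1+\epsilon$ in $\log K$, $\Theta(\log(1/\epsilon))$ projections per bit are necessary and sufficient. If the code must stay between linear and square-root envelopes, then making it a function of $K$ up to an additive error $\epsilon$ takes $\Theta(\epsilon^{-2})$ projections per bit. The lower bounds allow arbitrary projections and quantizers, chosen with knowledge of the kernel.

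## 1 Introduction

Retrieval with binary codes sorts candidates by Hamming distance, so a code designed for a kernel should reproduce the order that the kernel defines. Raginsky and Lazebnik [12] obtain each bit by thresholding one random Fourier feature [13]. They show that the normalized Hamming distance converges to a limit between $\frac4{\pi^2}(1-K)$ and $\frac12\sqrt{1-K}$. For Gaussian and Laplacian kernels, this limit is a function of $K$. Already for a product of the two it is not, and the resulting ranking errors persist at every code length. The quantizer creates harmonics, which measure the kernel at multiples of the displacement. Other quantizers of a single feature [2, 10] also create harmonics. They can be removed by leaving one of the two points unquantized [15], at the price of giving up the Hamming distance. Relative-error guarantees are likewise known for real-valued representations: see Cheng et al. [6] for analytic and Laplacian kernels, and Pettie and Wang [11] for characteristic exponents of Lévy processes.

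In this paper we let each bit depend on $k$ projections, and we consider the full class of kernels treated in [12]. The natural approach is to map the data to a sphere with $k$ Fourier features, as in [7], and cut the sphere with a random hyperplane [5]. Its error is $O(k^{-1/2})$. We prove that this is optimal among all codes with linear and square-root envelopes. Relaxing the upper envelope to any other fixed power still leaves a polynomial error. We then construct a code whose error is *exponentially* small in $k$, using a power that decreases with $k$, and prove that no code has a faster than exponential rate. To our knowledge, neither the exponential rate nor the lower bounds were known.

Three ingredients come from earlier work. Projections at geometrically spaced scales appear in the sketch of [11]. Pushing a bounded function toward modulus one by corrections of increasing frequency is classical [1], as is the link between lacunary frequencies and martingales [3]. Finally, Lemma 3.2 is a version of the Fourier tail bound for Boolean functions [4], proved by the subadditivity method of Kindler and O'Donnell [9].

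## 2 Binary codes with few projections per bit

A *kernel* will mean a continuous, real, positive definite kernel on $\mathbb R^D$ with the properties assumed in [12]:

(K1) $K(x,y)=K(x-y)$.

(K2) $K(0)=1$.

(K3) $K(as)\le K(s)$ for all $s$ and all $a\ge1$.

By Bochner's theorem, $K(s)=\mathbb E\cos(\omega\cdot s)$, where $\omega$ has a symmetric law $P_K$. As $a\to\infty$, $K(as)$ decreases to its Cesàro limit $\mathbb P\{\omega\cdot s=0\}$. Hence $0\le K\le1$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

A *$k$-projection bit* is a jointly measurable random function $F:\mathbb R^D\to\{-1,1\}$ whose realizations have the form $f(Ax)$ with $A\in\mathbb R^{k\times D}$. The joint law of $f$ and $A$ is arbitrary. Put
$$p(x,y)\triangleq\mathbb P\{F(x)\ne F(y)\}.$$
The expected normalized Hamming distance of a code is the function $p$ of a uniformly chosen coordinate. Our lower bounds therefore cover codes of any length, including codes whose bits are dependent or share projections.

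**Definition 2.1** *Let $\kappa\ge1$. A bit is* $\kappa$-faithful *if, for some continuous, strictly decreasing $h:[0,1]\to[0,1]$ with $h(1)=0$,*
$$h\big(K(x-y)\big)\le p(x,y)\le h\big(K(x-y)^\kappa\big)\qquad\forall x,y.\tag{1}$$
*It is* $(\alpha,B)$-regular *if $(1-K)/B\le p\le B(1-K)^\alpha$ for all pairs. Its* gap *is the supremum of $|p(x,y)-p(x',y')|$ subject to $K(x-y)=K(x'-y')$.*

Since $1-u^\kappa\le\kappa(1-u)$, the function $p$ of a $\kappa$-faithful bit correctly orders any two pairs whose values of $1-K$ differ by more than a factor $\kappa$.

**One Fourier feature.** For the bit of [12], Lemma 2.2 of that paper gives
$$p(x,x+s)=\frac8{\pi^2}\sum_{m\ge1}\frac{1-K(ms)}{4m^2-1}.$$
Take $K(s)=\exp(-s_1^2-|s_2|)$ and let $\eta\to0$. The displacements $(\sqrt\eta,0)$ and $(0,\eta)$ have the same kernel value, but their values of $p$ have orders $\sqrt\eta$ and $\eta\log(1/\eta)$. This bit is thus not $\kappa$-faithful for any $\kappa$.

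**From one feature to a martingale.** Fix $k\ge2$, $\Lambda=2^k$ and $0<\alpha\le1/(40k)$. Draw a positive integer $T$ from the Sibuya distribution [16]:
$$\mathbb P\{T=j\}=\frac\alpha j\prod_{i<j}\Big(1-\frac\alpha i\Big)\asymp\alpha j^{-1-\alpha},\qquad \mathbb E(1-u^T)=(1-u)^\alpha .$$
The implied constants are absolute. Put $T_i=\Lambda^{i-1}T$. Given $T$, draw independent frequencies $\omega_1,\dots,\omega_k$, where $\omega_i$ is a sum of $T_i$ independent samples from $P_K$. Draw independent uniform phases $b_i\in[0,2\pi]$ and a uniform threshold $t\in[-1,1]$. With $\theta_i(x)=\omega_i\cdot x+b_i$, define
$$X_0=0,\qquad X_i=X_{i-1}+(1-|X_{i-1}|)\cos\theta_i,\qquad F=\operatorname{sgn}(X_k+t).\tag{2}$$
The martingale $X_i$ stays in $[-1,1]$ and quickly approaches $\pm1$, so the final quantizer has little effect. The harmonics of earlier features occur only in products with a feature of much higher frequency, which masks them.

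**Lemma 2.2** *Let $\rho=2\sqrt2/\pi$. There are nonnegative $\gamma_1=1,\gamma_2,\dots,\gamma_k,w$, depending only on $k$, with the following property. If $u=K(x-y)\in(0,1)$ and $v=T\log(1/u)$, then*
$$\mathbb P\{F(x)\ne F(y)\mid T\}=\frac14\sum_{i=1}^k\gamma_i(1-u^{T_i})+w(1-u^T)+e_T,$$
*where $0\le e_T\le\min\{2\rho^ke^{-v},\sqrt{\Lambda^kv}\}$. For $u\in\{0,1\}$ the identity holds with $e_T=0$.*

**Proof:** Condition on $T$, put $\psi=\log(1/u)$, and use primes for values at $y$. The phases $\theta_i(x)$ are independent and uniform modulo $2\pi$. Let $G_i=1-|X_i|$ and $\gamma_i=\mathbb EG_{i-1}^2$. We have $G_i\le G_{i-1}(1-\operatorname{sgn}(X_{i-1})\cos\theta_i)$ and $\mathbb E\sqrt{1\pm\cos\theta_i}=\rho$. Therefore
$$\mathbb EG_k\le\mathbb E\sqrt{G_k}\le\rho^k.$$

Let $V_i=\mathbb E(X_i-X_i')^2$. Martingale increments are orthogonal and $\mathbb E\cos\theta_i\cos\theta_i'=u^{T_i}/2$, so
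$$V_i-V_{i-1}=\gamma_i(1-u^{T_i})+\tfrac12u^{T_i}\,\mathbb E(G_{i-1}-G_{i-1}')^2.\tag{3}$$
The last expectation is at most $V_{i-1}$. Thus $V_i\le\frac32V_{i-1}+T_i\psi$, and by induction $V_i\le2T_i\psi$. Using $ze^{-z}\le\min\{e^{-z/2},\sqrt z\}$, we see that the last terms in (3) contribute to $V_k/4$ at most
$$\frac1{4\Lambda}\sum_{i=2}^kT_i\psi e^{-T_i\psi}\le\frac k{4\Lambda}\min\{e^{-v},\sqrt{T_k\psi}\}.\tag{4}$$

Put $Z=F-X_k$. Averaging over $t$ sends both $Z$ and $Z'$ to zero. Hence
$$\mathbb P\{F\ne F'\}=V_k/4+W,\qquad W\triangleq\mathbb E(Z-Z')^2/4.$$
Expanding $Z$ as a Fourier series in $(\theta_1,\dots,\theta_k)$ gives
$$W=\sum_{\nu\in\mathbb Z^k\setminus\{0\}}w_\nu\Big(1-\prod_iK(\nu_i(x-y))^{T_i}\Big),\qquad w_\nu=\tfrac12\mathbb E_t|\hat Z(\nu)|^2 .$$
Set $w=\sum_\nu w_\nu$, so that $w\le\frac12\mathbb E(1-X_k^2)\le\rho^k$. By (K3), each product lies in $[0,u^T]$. Consequently,
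$$0\le W-w(1-u^T)\le\rho^ke^{-v}.$$
Also $W\le\mathbb P\{F\ne F'\}=\frac12\mathbb E|X_k-X_k'|\le\sqrt{T_k\psi/2}$. Add these bounds to (4) and use $k/(4\Lambda)\le\min\{\rho^k,1/8\}$.

If $u=0$, both error terms vanish. If $u=1$, then $F=F'$ almost surely. $\blacksquare$

**Analysis of performance.** The error $e_T$ can dominate when $v$ is very small. Averaging over the heavy-tailed $T$ makes this range negligible.

**Theorem 2.3** *Let $\epsilon\in(0,1/2]$ and $k=\lceil C\log(1/\epsilon)\rceil$. For every kernel in every dimension, the bit (2) is $(1+\epsilon)$-faithful, with*
$$h(u)=\frac14\sum_{i=1}^k\gamma_i\big(1-u^{\Lambda^{i-1}}\big)^\alpha+w(1-u)^\alpha.$$

**Proof:** By Lemma 2.2, $p=h(u)+\mathbb Ee_T\ge h(u)$. Also $h(0)=\frac12\mathbb EX_k^2+w\le\frac12$. For the upper bound in (1), assume $0<u<1$ and put
$$\Pi=\mathbb E[e^{-v};\,v>1],\qquad a=1/(20k).$$
We claim that $\mathbb E[v^a;\,v\le1]\le Ck\Pi$. If $\psi=\log(1/u)>1$, the left side is zero. Otherwise the integers in $(1/\psi,3/\psi]$ give $\Pi\ge c\alpha\psi^\alpha$, while
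$$\mathbb E[v^a;\,v\le1]\le C\alpha\psi^a\sum_{j\le1/\psi}j^{a-\alpha-1}\le\frac{C\alpha\psi^\alpha}{a-\alpha}.$$
Since $a-\alpha\ge1/(40k)$, the claim follows.

A weighted geometric mean of the two bounds on $e_T$ gives
$$e_T\le(2\rho^k)^{1-2a}(\Lambda^kv)^a\le3\rho^k2^{k/20}v^a\le3e^{-0.07k}v^a.$$
Use this for $v\le1$ and $e_T\le2\rho^ke^{-v}$ for $v>1$. We obtain $\mathbb Ee_T\le Cke^{-0.07k}\Pi$. On the other hand, every term of $h$ is decreasing, and the first alone gives
$$h(u^{1+\epsilon})-h(u)\ge\tfrac14\mathbb E\big[e^{-v}(1-e^{-\epsilon v})\big]\ge\epsilon\Pi/8.$$
For the stated $k$, this is at least $\mathbb Ee_T$. $\blacksquare$

**Corollary 2.4** *Fix a kernel, $N$ points, $\epsilon,\eta\in(0,1/2]$ and $\Delta\ge2$. Take $k$ as above and $\alpha=1/(40k+\log\Delta)$. Concatenate $n\ge C\epsilon^{-2}\log^2(\Delta/\epsilon)\log(N/\eta)$ independent copies of (2). With probability at least $1-\eta$, all data points satisfying*
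$$1-K(x-y)\ge\max\big\{1/\Delta,\ (1+\epsilon)^2(1-K(x'-y'))\big\}$$
*have a larger Hamming distance between $x,y$ than between $x',y'$.*

**Proof:** Let $u,u'$ be the two kernel values. Then $1-u'^{\,1+\epsilon}\le(1-u)/(1+\epsilon)$, so
$$p(x,y)-p(x',y')\ge h(u)-h(u'^{\,1+\epsilon})\ge\tfrac14\Delta^{-\alpha}\big(1-(1+\epsilon)^{-\alpha}\big)\ge c\alpha\epsilon.$$
Apply Hoeffding's inequality to each pair and take a union bound. $\blacksquare$

For comparison, we record the performance of hyperplane rounding, a construction for which we claim no novelty.

**Proposition 2.5** *Every kernel has a $(\frac12,\pi)$-regular $k$-projection bit with gap at most $4/(\pi\sqrt k)$.*

**Proof:** Take $F(x)=\operatorname{sgn}\sum_{i\le k}(g_i\cos\omega_i\cdot x+g_i'\sin\omega_i\cdot x)$, with independent $\omega_i\sim P_K$ and standard normal $g_i,g_i'$. Then $p=\mathbb E\arccos(\hat K)/\pi$, where $\hat K=\frac1k\sum_i\cos\omega_i\cdot(x-y)$ has mean $K$ and variance at most $(1-K^2)/k$. Regularity follows from $1-z\le\arccos z\le\pi\sqrt{(1-z)/2}$. For $K<1$, concavity of the sine on $[0,\pi]$ gives
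$$|\arccos\hat K-\arccos K|\le2|\hat K-K|/\sqrt{1-K^2}.$$
Thus $|p-\arccos(K)/\pi|\le2/(\pi\sqrt k)$, which also holds when $K=1$. $\blacksquare$

## 3 Lower bounds for arbitrary codes

**The spectrum of a bit.** Both lower bounds use two facts about a realization of $F$: its spectrum lies in a $k$-dimensional subspace, and that spectrum has a heavy tail. For a symmetric probability measure $\mu$ on $\mathbb R^D$, let
$$q_\mu(s)\triangleq\tfrac12\int(1-\cos\xi\cdot s)\,d\mu(\xi).$$

**Lemma 3.1** *Suppose a $k$-projection bit satisfies $\sup_xp(x,x+s)\to0$ as $s\to0$. There is a random symmetric probability measure $\mu$ such that:*

*(a) $\mu$ is supported on a subspace $V$ of dimension at most $k$;*

*(b) $q_\mu(s+s')\le q_\mu(s)+q_\mu(s')$ for all $s,s'$;*

*(c) $q\triangleq\mathbb Eq_\mu$ satisfies $\inf_xp(x,x+s)\le q(s)\le\sup_xp(x,x+s)$.*

**Proof:** For $r\ge1$, let $\mu_r$ have density proportional to the squared modulus of the Fourier transform of $F1_{[-r,r]^D}$. By Plancherel's theorem, $q_{\mu_r}(s)$ is within $O(\|s\|_1/r)$ of the fraction of $x\in[-r,r]^D$ with $F(x)\ne F(x+s)$. So (b) and (c) hold for $\mu_r$ with errors $O((\|s\|_1+\|s'\|_1)/r)$ and $O(\|s\|_1/r)$. Moreover, $q_{\mu_r}(s)=O(\|s\|_1/r)$ on $\ker A$.

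The characteristic functions of the mean measures $\mathbb E\mu_r$ are equicontinuous at zero. These measures are therefore tight, and so are the laws of the $\mu_r$. By the theorems of Prokhorov and Skorokhod [8], we may assume that $\mu_r\to\mu$ weakly, almost surely, along a subsequence. Characteristic functions then converge locally uniformly, which gives (b) and (c). By compactness of the Grassmannian, $q_\mu$ vanishes on a subspace of codimension at most $k$. Its orthogonal complement supports $\mu$. $\blacksquare$

**Lemma 3.2** *Let $\mu$ satisfy (b), and let $Q$ be a nonnegative quadratic form. If $\lambda,t>0$ and $\lambda t\ge1$, then*
$$\Phi(\lambda)\triangleq\int(1-e^{-\lambda Q})\,d\mu\le8\sqrt{\lambda t}\;\mu\{Q>t\}.$$
*In particular, $\mu\{Q>t\}\ge\frac1{16}\sqrt{t'/t}\;\mu\{Q>t'\}$ for $t\ge t'>0$.*

**Proof:** We have $\Phi(\lambda)=2\mathbb Eq_\mu(\sqrt\lambda\,g)$ for a suitable Gaussian vector $g$. Hence $\Phi(n^2\lambda)\le n\Phi(\lambda)$ for positive integers $n$. For $0\le z\le1/6$,
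$$1-e^{-4z}\ge(4-6z)(1-e^{-z})\ge3(1-e^{-z}).$$
With $\lambda'=1/(6t)$, it follows that
$$\Phi(\lambda')\le3\Phi(\lambda')-\Phi(4\lambda')\le2\mu\{Q>t\}.$$
Now take $n=\lceil\sqrt{6\lambda t}\rceil\le4\sqrt{\lambda t}$. The last assertion follows from $\Phi(1/t')\ge\frac12\mu\{Q>t'\}$. $\blacksquare$

**Codes with a power-law envelope.** We first show that Proposition 2.5 is optimal, even for a smooth kernel in dimension $O(k)$.

**Theorem 3.3** *Fix $\alpha\in(0,\frac12]$ and $B\ge\pi$. There are $c,C>0$, depending only on $\alpha$ and $B$, such that every $(\alpha,B)$-regular $k$-projection bit for the additive Gaussian kernel $K(s)=\frac1D\sum_le^{-s_l^2/2}$ has gap*

*(i) at least $c/\sqrt k$, if $\alpha=\frac12$ and $D\ge Ck$;*

*(ii) at least $ck^{-1-1/\alpha}$, if $D\ge Ck^C$.*

**Proof:** Constants here may depend on $\alpha$ and $B$. Let $\epsilon$ be the gap, take $\mu,q$ from Lemma 3.1, and write $\bar\mu=\mathbb E\mu$.

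*Comparing displacements.* Consider a path from $0$ that raises the coordinates, one at a time, to a large common value. It contains points with any two prescribed kernel values $u,u'\in(0,1]$, and these points differ in at most $2D|u-u'|+2$ coordinates. Subadditivity of $q$, regularity and the definition of the gap give
$$|q(s)-q(s')|\le2\epsilon+B\big(2|K(s)-K(s')|+2/D\big)^\alpha .$$

Call $\phi$ *admissible* if it is a nonnegative combination of $z^2$ and functions $1-e^{-bz^2}$ with $b>0$. Then $e^{-\phi}$ is the characteristic function of a sum of Gaussian and compound Poisson variables. Let $s_\phi$ have independent coordinates with this law, and write $\phi[\xi]=\sum_l\phi(\xi_l)$. For standard normal $g$,
$$2\mathbb Eq(s_\phi)=\int(1-e^{-\phi[\xi]})\,d\bar\mu,\qquad \mathbb EK(s_\phi)=\mathbb Ee^{-\phi(g)},\qquad\operatorname{Var}K(s_\phi)\le\frac{\mathbb E\phi(g)}D.\tag{5}$$
Hence, for admissible $\phi\ge\tilde\phi$, Jensen's inequality yields
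$$\frac12\int\big(e^{-\tilde\phi[\xi]}-e^{-\phi[\xi]}\big)d\bar\mu\le2\epsilon+B\Big(2\mathbb E(\phi-\tilde\phi)(g)+4\sqrt{\mathbb E\phi(g)/D}+\frac2D\Big)^\alpha.\tag{6}$$
The integrand on the left is nonnegative.

*Finding large coordinates.* Let $Q=\|\xi\|_2^2$, and let $\|\xi\|_0$ count nonzero coordinates. Apply (5) to $z^2/t$, and to $(1-e^{-bz^2})/t$ with $b\to\infty$. The upper envelope gives
$$\bar\mu\{Q>t\}\le4Bt^{-\alpha},\qquad\bar\mu\{\|\xi\|_0>t\}\le4Bt^{-\alpha}.\tag{7}$$
For $\phi=z^2$, the lower envelope gives $\int(1-e^{-Q})d\bar\mu\ge2(1-3^{-1/2})/B$. Thus $\bar\mu\{Q>1\}\ge1/(10B)$ by Lemma 3.2. With $L=(80B^2)^{1/\alpha}$, we get
$$\bar\mu\{Q>1,\ \|\xi\|_0\le L\}\ge1/(20B).$$

For each realization $\mu$, let $I$ be the set of $l$ with $\mu\{\xi_l\ne0,\ \|\xi\|_0\le L\}>0$. The span of the $L$-sparse vectors in $V$ has a basis of at most $k$ such vectors, so $|I|\le Lk$. Put $Q_I=\sum_{l\in I}\xi_l^2$. Then $\mathbb E\mu\{Q_I>1\}\ge1/(20B)$, and Lemma 3.2 gives $\mathbb E\mu\{Q_I>t\}\ge1/(320B\sqrt t)$ for $t\ge1$. By (7), with $L'=(2560B^2)^{1/\alpha}$,
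$$\mathbb E\mu(\mathcal E_t)\ge\frac1{640B\sqrt t},\qquad\mathcal E_t\triangleq\{Q_I>t,\ Q\le L't^{1/(2\alpha)}\}.$$

*Part (i).* For $b\in(0,1]$, take $t=2Lk/b$, $\phi=z^2/t$ and $\tilde\phi=(1-e^{-bz^2})/(bt)$. On $\mathcal E_t$,
$$\phi[\xi]\le L',\qquad\phi[\xi]-\tilde\phi[\xi]\ge(Q_I-|I|/b)/t\ge\tfrac12.$$
Also $\mathbb E(\phi-\tilde\phi)(g)\le3b/(2t)$. If $D\ge t/b^2$, then (6) gives
$$c_1/\sqrt t\le2\epsilon+3B\sqrt{b/t},$$
with $c_1>0$ independent of $b$. A sufficiently small constant $b$ proves (i).

*Part (ii).* Take $t=Lk^2$, $\lambda=t^{-1/(2\alpha)}$, and a fixed integer $M$ with $M\alpha\ge2+1/\alpha$. Split
$$\lambda(1-e^{-z^2/k})^M=\lambda\sum_{j=1}^M(-1)^{j+1}\binom Mj(1-e^{-jz^2/k})$$
as $\phi-\tilde\phi$ according to the signs of the terms. On $\mathcal E_t$ some $\xi_l^2$ exceeds $k$, so $\phi[\xi]-\tilde\phi[\xi]\ge2^{-M}\lambda$. There we also have $\phi[\xi]\le C\lambda Q\le C$. Finally, $\mathbb E(\phi-\tilde\phi)(g)\le Ck^{-M}$. For $D\ge k^{2M}$, (6) gives
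$$ck^{-1-1/\alpha}\le2\epsilon+Ck^{-2-1/\alpha}.$$
This proves (ii) for large $k$. The other cases follow by adding unused projections. $\blacksquare$

**Codes with an arbitrary envelope.** We now show that Theorem 2.3 is optimal. We use a power-exponential kernel, from the family employed in [14]. Let $J=2k+2$, $r_0=\frac12$, and $r_j=4^j$ for $1\le j\le J$. On $\mathbb R^{(J+1)m}$ define
$$K=e^{-\psi},\qquad\psi(s)=\sum_{j=0}^J\sum_{l=1}^m|s_{j,l}|^{1/r_j}.\tag{8}$$
This is a product of symmetric stable characteristic functions, and it satisfies (K1)–(K3). Let $\delta_\lambda$ multiply coordinate $(j,l)$ by $\lambda^{r_j}$, so that $\psi(\delta_\lambda s)=\lambda\psi(s)$.

The coordinates of this kernel scale so differently that a $k$-dimensional subspace can contain typical frequencies at only $O(k)$ scales. To make this precise, fix a constant $R>1$, to be chosen below. For $1\le i\le J$ and $z\in\mathbb R^J$, put
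$$U_i(z)=\big(1-e^{-R^{2r_i}z_i^2}\big)\prod_{j\ne i}\exp\big(-R^{-2r_j|i-j|}z_j^2\big),\qquad S_i(\xi)=\frac1m\sum_{l=1}^mU_i(\xi_{1,l},\dots,\xi_{J,l}).$$

**Lemma 3.4** *Let $\dim V\le k$ and $\lambda_0>0$. Call an integer $n\ge0$* available *if there are $\xi\in V$ and $\lambda\in(2^{-n-1}\lambda_0,2^{-n}\lambda_0]$ with $S_i(\delta_\lambda\xi)\ge\frac34$ for all $i$. At most $C_Rk$ integers are available, where $C_R$ depends only on $R$.*

**Proof:** Otherwise we can choose $\xi^{(1)},\dots,\xi^{(J)}\in V$ and scales $\lambda_i=e^{-y_i}$ such that
$$S_i(\delta_{\lambda_i}\xi^{(i)})\ge\tfrac34,\qquad y_{i+1}-y_i\ge\ell\triangleq4\log R+2.$$
For some $l$, the $l$th summands of these $J$ statistics have average at least $\frac34$. They are therefore at least $\frac12$ for all $i$ in a set $I$ of size $k+1$. Write $z_{ij}=\xi^{(i)}_{j,l}$. For $i\in I$, the definition of $U_i$ gives
$$|z_{ii}|\ge\tfrac12e^{r_iy_i}R^{-r_i},\qquad|z_{ij}|\le e^{r_jy_i}R^{r_j|i-j|}\quad(j\ne i).$$

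Set $w_1=0$ and $w_{i+1}=w_i+2r_i(y_{i+1}-y_i)$. The slope $2r_i$ is at least $2r_j$ when $i\ge j$, and at most $r_j/2$ when $i<j$. Hence
$$(r_jy_i-w_i)-(r_jy_j-w_j)\le-r_j\ell|i-j|/2.$$
For distinct $i,j\in I$, we conclude that
$$\frac{e^{-w_i}|z_{ij}|}{e^{-w_j}|z_{jj}|}\le2e^{-r_j|i-j|}\le2e^{-4|i-j|}.$$
The matrix $(e^{-w_i}z_{ij})_{i,j\in I}$ is strictly diagonally dominant by columns, and so is nonsingular. This gives $k+1$ independent vectors in $V$, a contradiction. $\blacksquare$

**Theorem 3.5** *For every $k\ge1$ there is an $m\le e^{Ck}$ such that any $\kappa$-faithful $k$-projection bit for the kernel (8) has $\kappa\ge1+e^{-Ck}$. This remains true if (1) is required only when $K(x-y)\ge u_0$, for an arbitrary $u_0\in(0,1)$.*

**Proof:** Assume $\kappa\le2$. Put $\epsilon=\log\kappa$, $t_0=\log(1/u_0)$ and $H(t)=h(e^{-\min\{t,t_0\}})$. Lemma 3.1 supplies $\mu$ and $q$ with
$$H(\psi(s))\le q(s)\le H(\kappa\psi(s))\qquad\text{when }\psi(s)\le t_0/2.\tag{9}$$
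For $t,\lambda\le t_0$, divide a displacement of length $\sqrt t$ in block $0$ into $\lceil\sqrt{2t/\lambda}\rceil$ equal steps. Subadditivity and (1) give
$$H(t)\le\big(1+\sqrt{2t/\lambda}\big)H(\lambda).\tag{10}$$
This extends to $t>t_0$, where $H$ is constant. In particular, $\lambda=o(H(\lambda))$ as $\lambda\to0$.

*Step 1: imitating $S_i$ in the Gaussian block.* Fix $i$. Draw a uniform $l\in\{1,\dots,m\}$, a uniform sign $\sigma$, and standard normals $g_1,\dots,g_J$, all independent. Let $s$ be zero except for
$$s_{j,l}=\sqrt2R^{-r_j|i-j|}g_j\quad(j\ne0,i),\qquad s_{i,l}=1_{\{\sigma=-1\}}\sqrt2R^{r_i}g_i.$$
Then $S_i(\xi)=2\mathbb E[\sigma e^{\mathrm i\xi\cdot s}]$. Put $\tau=\psi(s)$. Let $\tilde s$ equal $\sqrt{\tau/m}\,g'$ in block $0$ and zero elsewhere, where $g'\sim N(0,I_m)$ is independent. With $Q(\xi)=\frac1{2m}\sum_l\xi_{0,l}^2$,
$$2\mathbb E[\sigma e^{\mathrm i\xi\cdot\tilde s}]=a_i(Q(\xi)),\qquad a_i(t)\triangleq\mathbb E\big[e^{-t\tau'}\big]\,\mathbb E\big[1-e^{-tR|\sqrt2g_i|^{1/r_i}}\big],$$
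where $\tau'=\sum_{j\ne0,i}R^{-|i-j|}|\sqrt2g_j|^{1/r_j}$.

We have $\mathbb E\tau'\le6/(R-1)$ and $|\sqrt2g_i|^{1/r_i}\ge\min\{1,|g_i|\}$. We may therefore fix an absolute constant $R$ for which
$$a_i(t)\ge\tfrac78\qquad\text{for all }i\text{ and all }t\in[1,4].\tag{11}$$
With this choice, $\mathbb E\tau\le C$.

*Step 2: faithfulness makes the imitation accurate.* Define
$$\mathcal D_i\triangleq\int_0^{\lambda_0}\mathbb E\int\big(S_i(\delta_\lambda\xi)-a_i(\lambda Q(\xi))\big)^2d\mu(\xi)\,\frac{d\lambda}\lambda .$$
We claim that, as $\lambda_0\to0$,
$$\mathcal D_i\le\big(C(\epsilon+m^{-1/2})+o(1)\big)H(\lambda_0).\tag{12}$$

Take two independent copies of $(\sigma,s,\tilde s,\tau)$, and put $\tau_*=\tau_1+\tau_2$. Expanding the square produces the four displacements
$$v=s_1+s_2,\quad s_1+\tilde s_2,\quad\tilde s_1+s_2,\quad\tilde s_1+\tilde s_2.$$
Each contributes $\pm4\mathbb E[\sigma_1\sigma_2(1-2q(\delta_\lambda v))]$, with signs $+,-,-,+$. Since the signs sum to zero,
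$$\mathcal D_i\le8\sum_v\int_0^{\lambda_0}\mathbb E\big|q(\delta_\lambda v)-H(\lambda\tau_*)\big|\frac{d\lambda}\lambda.\tag{13}$$

Each $v$ satisfies
$$\mathbb E\psi(v)\le C,\qquad\mathbb E\log^2(\psi(v)/\tau_*)\le C/m.\tag{14}$$
For the last three displacements, $\psi(v)/\tau_*$ lies between $1$ and a variable with law $\chi_m^2/m$ independent of $\tau_1,\tau_2$. For the first, $\psi(v)=\tau_*$ unless $l_1=l_2$, an event of probability $1/m$. On that event,
$$R^{-1}\min\{1,|\sqrt2(g_{1,j}+g_{2,j})|\}\le\psi(v)\le\tau_*,$$
where $j\in\{1,\dots,J\}$ is adjacent to $i$. The logarithm thus has bounded conditional second moment, and (14) follows.

Let $a\le b$ be the numbers $\psi(v),\tau_*$ in increasing order. By (9), the absolute value in (13) is at most $H(\kappa\lambda b)-H(\lambda a)$ unless $\lambda\psi(v)>t_0/2$. By Markov's inequality, this exception contributes $O(\lambda_0/t_0)=o(H(\lambda_0))$. Furthermore, by (10),
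$$\int_0^{\lambda_0}\big(H(\kappa\lambda b)-H(\lambda a)\big)\frac{d\lambda}\lambda=\int_{\lambda_0a}^{\kappa\lambda_0b}H(t)\frac{dt}t\le\Big(\epsilon+\log\frac ba\Big)(1+2\sqrt b)H(\lambda_0).$$
The Cauchy–Schwarz inequality and (14) now give (12).

*Step 3: spectral mass reaches unavailable scales.* Fix a realization $\mu$ with subspace $V$, and put $M_n=\mu\{Q>2^{n+1}/\lambda_0\}$. Then $M_n\to0$, while $M_{n+1}\ge M_n/32$ by Lemma 3.2.

Let $N_n\le C_Rk$ count the available integers below $n$. The sequence $32^{N_n}M_n$ starts at $M_0$, tends to zero, and can decrease only at unavailable $n$. Therefore
$$\sum_{n\text{ unavailable}}(M_n-M_{n+1})\ge32^{-C_Rk}M_0.$$
Suppose that $n$ is unavailable, $\xi\in V$, and $2^{n+1}<\lambda_0Q(\xi)\le2^{n+2}$. For every $\lambda\in(2^{-n-1}\lambda_0,2^{-n}\lambda_0]$, we have $\lambda Q(\xi)\in[1,4]$, and $S_i(\delta_\lambda\xi)<\frac34$ for some $i$. By (11),
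$$\sum_{i=1}^J\mathcal D_i\ge\frac{\log2}{64}\,32^{-C_Rk}\,\mathbb EM_0.\tag{15}$$

Finally, Lemma 3.2 and (9) give, for small $\lambda_0$,
$$8\sqrt2\,\mathbb EM_0\ge2\mathbb Eq\big(\sqrt{\lambda_0/m}\,g'\big)\ge2\,\mathbb P\Big\{1\le\frac{\chi_m^2}m\le\frac{t_0}{2\lambda_0}\Big\}H(\lambda_0)\ge cH(\lambda_0).$$
Combine this with (12) and (15), divide by $H(\lambda_0)$, and let $\lambda_0\to0$. We get $\epsilon+m^{-1/2}\ge e^{-C_1k}$ for an absolute $C_1$. The choice $m=\lceil4e^{2C_1k}\rceil$ completes the proof. $\blacksquare$

**Discussion.** Theorems 2.3 and 3.5 show that $(1+\epsilon)$-faithfulness costs $\Theta(\log(1/\epsilon))$ projections per bit in the worst case. Proposition 2.5 and Theorem 3.3(i) show that a gap of $\epsilon$ costs $\Theta(\epsilon^{-2})$ projections under envelopes of the type in [12]. The bit (2) also has gap at most $\epsilon$, because $h(u^{1+\epsilon})\le(1+\epsilon)h(u)$, and it satisfies $p\ge(1-K)/4$. By Theorem 3.3(ii), no family of bits with these properties and logarithmic $k$ can keep a fixed power-law upper envelope for all kernels.

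The lower bounds concern specific kernels on all of $\mathbb R^D$, and particular kernels or data sets can be easier. They count the projections on which a bit depends, not the total running time of an encoder that shares projections. Our construction assumes real arithmetic, and we have not charged for sampling its frequencies. For products of stable kernels, sampling $\omega_i$ is just a coordinatewise rescaling, but in general it involves very long sums. Efficient sampling for general kernels, and the sharp exponent in Theorem 3.3(ii), remain open.
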